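\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\risk}{\mathcal R}
\newcommand{\dec}{\widehat\theta}
\newcommand{\ben}{\widetilde\theta}
\newcommand{\tail}{\overline\Phi}

\title{The Price of a Penalty Range for Nearest-Neighbor Decoders:\\
Pointwise Universality, Exact Threshold, and Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much noise reduction is needed to replace an arbitrary estimator in the Gaussian location experiment by a penalized nearest-neighbor decoder over the parameter set, at the loss of a constant factor of risk at every parameter. Suppose that one penalty must work for all multipliers \(\lambda\in[1,K]\), and that the benchmark estimator is evaluated at \(\kappa\) times the decoder's noise level. The threshold is
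\[
\kappa_K=\frac{2K}{K+1}.
\]
Above it, every estimator on every closed set can be replaced, with a dimension-free oracle inequality whose constant has the optimal order as \(\kappa\downarrow\kappa_K\). Below it, a hub--cloud configuration rules out replacement even for the maximum risk.

An exactly tuned penalty therefore needs only an arbitrarily small reduction of the noise. We prove that it does need some. For every \(C\), there are a finite set and an estimator with values in that set that no penalized nearest-neighbor decoder matches within a factor \(C\) at the same noise level. In contrast, a random penalty always matches within the sharp factor \(2\). The separation is obtained by realizing an inconsistent system of dyadic maximal inequalities inside a hub--cloud experiment.
\end{abstract}

\tableofcontents

\section{Introduction and Main Results}

A penalized nearest-neighbor decoder observes \(Y=\theta+\tau Z\), with \(Z\) standard Gaussian, and minimizes \(\|Y-t\|^2+\lambda\Omega(t)\) over the parameter set \(T\). \citet{xu2026} studies these rules as comparison decoders and evaluates them on the part of \(T\) that they select. In the hub--cloud example of that paper, a norm penalty matches an oracle that knows the relevant subset of \(T\), and it does so for a whole range of \(\lambda\). Such a \emph{penalty range} is proposed there as a form of side information that can stand in for an oracle model class.

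This paper asks whether the phenomenon is universal. An oracle, a prior, or an adaptation scheme matters only through the risk function of the estimator that it produces. We therefore take an arbitrary estimator as the benchmark:
\begin{quote}
\emph{Is every risk function attained, up to a constant at each parameter, by a penalized nearest-neighbor decoder? How wide a penalty range can be guaranteed?}
\end{quote}
The noise level has to be tracked exactly. On a nonconvex set, an arbitrarily small relative change of the noise can change the best attainable risk by an unbounded factor. A reduction of the noise by a factor \(\kappa\) corresponds to \(\kappa^2\) times as many observations, so we measure the price of a penalty range in data.

A range \([1,K]\) turns out to cost the factor \((2K/(K+1))^2\) in sample size. At \(K=1\) this factor equals one, but it is not attained: with exactly the same data, deterministic penalties can lose an unbounded factor, while random penalties lose at most \(2\).

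\subsection{Main pointwise universality theorem}

An estimator is a measurable map \(\ben:\R^n\to\R^n\), and its risk at noise level \(\tau\) is
\[
\risk_\tau(x,\ben):=\E\|\ben(x+\tau Z)-x\|^2,
\qquad Z\sim N(0,I_n).
\]
A penalty on \(T\subseteq\R^n\) is a function \(\Omega:T\to\R\cup\{+\infty\}\) that is finite somewhere. For \(\lambda>0\), its decoder is
\begin{equation}\label{eq:decoder}
\dec_{\lambda\Omega}(y)\in\arg\min_{t\in T}\bigl\{\|y-t\|^2+\lambda\Omega(t)\bigr\}.
\end{equation}
Every penalty below is finite on at most countably many points, so ties have probability zero.

\begin{theorem}[One penalty for a region of tunings]\label{thm:universal}
Let \(T\subseteq\R^n\) be closed, let \(\sigma>0\), and let \(\ben\) be an estimator such that \(\risk_\sigma(\cdot,\ben)\) is finite somewhere on \(T\). Set
\[
\varrho(x):=\inf_{t\in T}\Bigl\{\|x-t\|+8\sqrt{\risk_\sigma(t,\ben)}\Bigr\},
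\qquad x\in\R^n.
\]
There is a penalty \(\Omega\) on \(T\) with the following property. Whenever \(\tau,\lambda>0\) satisfy
\begin{equation}\label{eq:margin}
m:=\min\Bigl\{1-\lambda,\ 1+\lambda-\frac{2\tau}{\sigma}\Bigr\}>0,
\end{equation}
the minimum in \eqref{eq:decoder} is attained, and for all \(x\in\R^n\) and \(u\ge0\),
\begin{align}
\PP\Bigl\{\|\dec_{\lambda\Omega}(x+\tau Z)-x\|>\frac{3\varrho(x)+2\tau u}{m}\Bigr\}
&\le\frac14e^{-u^2/2},\label{eq:tail}\\
\risk_\tau(x,\dec_{\lambda\Omega})
&\le\frac{1300}{m^2}\inf_{t\in T}\bigl\{\|x-t\|^2+\risk_\sigma(t,\ben)\bigr\}.\label{eq:oracle}
\end{align}
\end{theorem}

Taking \(x\in T\) and \(t=x\) in \eqref{eq:oracle} gives pointwise domination with no additive remainder. The penalty depends on \(T\), \(\sigma\), and \(\ben\), but not on \(\tau\) or \(\lambda\).

\paragraph{Remark (unrestricted decoders).}
The penalty constructed below is infinite outside a discrete subset of \(T\). If \(T\) is finite and \(\lambda\) stays away from zero, one may replace \(+\infty\) by a large finite number. This changes the risk at the points of \(T\) by an arbitrarily small amount and gives a decoder that is unrestricted over \(T\), as in \citet{xu2026}.

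\subsection{The exact price of a penalty range}

Fix \(1\le K<\infty\) and \(\kappa>0\). Let \(C(K,\kappa)\) be the infimum of the constants \(C\) such that, for every \(n\), every nonempty finite \(T\subset\R^n\), and every estimator \(\ben\), some penalty satisfies
\[
\risk_1(\theta,\dec_{\lambda\Omega})\le C\,\risk_\kappa(\theta,\ben)
\qquad\text{for all }\theta\in T,\ \lambda\in[1,K].
\]
Define \(C^{\rm or}(K,\kappa)\) in the same way, with the stronger requirement
\[
\risk_1(x,\dec_{\lambda\Omega})\le C\min_{t\in T}\bigl\{\|x-t\|^2+\risk_\kappa(t,\ben)\bigr\}
\qquad\text{for all }x\in\R^n,\ \lambda\in[1,K].
\]
By scaling, only the ratio of the two noise levels and the ratio of the two ends of the range matter.

\begin{theorem}[Exact price of a penalty range]\label{thm:price}
Let \(\kappa_K:=2K/(K+1)\) and \(\varepsilon:=1-\kappa_K/\kappa\).
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em]
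\item \emph{Above the threshold.} If \(\kappa>\kappa_K\), then
\[
C(K,\kappa)\le C^{\rm or}(K,\kappa)\le1300\,\varepsilon^{-2}.
\]
\item \emph{Below the threshold.} If \(\kappa<\kappa_K\), then \(C(K,\kappa)=\infty\). More precisely, there are finite sets \(T_N\) and estimators \(\ben_N\) such that
\[
\max_{\theta\in T_N}\risk_\kappa(\theta,\ben_N)\to0,
\qquad
\inf_\Omega\ \max_{\lambda\in\{1,K\}}\ \max_{\theta\in T_N}\risk_1(\theta,\dec_{\lambda\Omega})\to\infty.
\]
\item \emph{Near the threshold.} If \(0\le\varepsilon<1/(K+1)\), then
\[
C^{\rm or}(K,\kappa)\ge\frac{1}{2(K+1)^2\varepsilon^2},
\]
where the right-hand side is \(+\infty\) at \(\varepsilon=0\).
\end{enumerate}
Consequently \(C^{\rm or}(K,\kappa)<\infty\) if and only if \(\kappa>\kappa_K\), and \(C^{\rm or}(K,\kappa)\asymp_K(\kappa-\kappa_K)^{-2}\) as \(\kappa\downarrow\kappa_K\).
\end{theorem}

For example, tolerating a factor of two in \(\lambda\) costs a factor \(16/9\) in sample size in the worst case. In the example of \citet{xu2026}, the good range is a half-line because accuracy is required only on the hub. Once the cloud must also be recovered, the range acquires an upper end. Theorem~\ref{thm:price} shows that this two-sided hub--cloud problem is extremal among all geometries and all risk functions.

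\subsection{Separation at the same noise level}

Theorem~\ref{thm:price} leaves out the most direct comparison: an exactly tuned decoder, a correctly specified model, and the same data for both procedures. Randomized penalties succeed in that comparison.

\begin{proposition}[Random penalties]\label{prop:random}
For every finite \(T\) and every estimator \(\ben\), there is a finitely supported random penalty \(\boldsymbol\Omega\), independent of the data, such that
\[
\E\,\risk_1(\theta,\dec_{\boldsymbol\Omega})\le2\,\risk_1(\theta,\ben)
\qquad\text{for all }\theta\in T.
\]
The factor \(2\) cannot be reduced.
\end{proposition}

Together with the finiteness of \(C(1,\kappa)\) for every \(\kappa>1\), this might suggest that \(C(1,1)\) is finite. Our last main result shows that it is not.

\begin{theorem}[Same-noise separation]\label{thm:separation}
For every \(C<\infty\), there are a dimension \(n\), a finite set \(T\subset\R^n\), and an estimator \(\ben\) with values in \(T\) such that every penalty \(\Omega\) on \(T\) satisfies
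\[
\risk_1(\theta,\dec_\Omega)>C\,\risk_1(\theta,\ben)
\qquad\text{for some }\theta\in T.
\]
\end{theorem}

Thus penalized nearest-neighbor decoders are not a complete class up to any constant, even among estimators with values in \(T\). Since the risk of a bounded estimator is continuous in the noise level, it follows that \(C(1,\kappa)\to\infty\) as \(\kappa\downarrow1\). It also follows that no bounded number of penalties suffices in Proposition~\ref{prop:random}, whatever constant replaces \(2\). Indeed, if a mixture of \(k\) penalties matches within \(C\), then its heaviest component matches within \(kC\).

\paragraph{Why the separation occurs.}
A Bayes rule scores a group of nearby parameters by the sum of their weighted likelihoods, while a penalized decoder scores it by the maximum. For a maximum to imitate a sum on blocks of \(L\) different dyadic sizes, the total weight must increase by a factor of order \(L\). We use clouds to pass this increase from one group to the next around a cycle, until a weight is forced to exceed itself. A random penalty escapes because each parameter needs to be protected only on average.

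\paragraph{Relationship to existing results.}
The requirement that the decoder take values in \(T\) is essential. For finite \(T\), Bayes rules form a complete class \citep{wald1950}, and a Gaussian posterior mean minimizes a penalized least-squares criterion over \(\R^n\) \citep{gribonval2011}. If outputs in the convex hull are allowed, the case \(K=\kappa=1\) is therefore classical, with constant one. For that relaxed class, \citet{liu2026} asks whether one regularizer can reproduce posterior means at two noise levels.

Minimum-complexity and model-selection theory starts from models and weights and derives a risk bound for a suitable penalty \citep{barroncover1991,bbm1999,birgemassart2001}. Minimal penalties are identified in \citet{birgemassart2007}. Here the input is an arbitrary attainable risk function. Estimation by decoding a net goes back to \citet{lecam1973} and \citet{birge1983}, and local packings determine the minimax rate on bounded convex sets \citep{neykov2023}. We use a net in the same spirit. However, we control it through the decision regions of the benchmark, without an entropy bound, and this preserves the exact noise level.

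The approximate admissibility theorems of \citet{chatterjee2014} and \citet{cgz2017} go in the opposite direction. They show that convex least squares, possibly with a convex penalty, cannot be improved everywhere by more than a constant. \citet{zadik2026} compares nearest-neighbor and Bayes risks after integration over the signal strength.

Several ingredients below are standard: Vitali selection, least favorable weights in multiple testing, and Gaussian isoperimetry. Proposition~\ref{prop:random} is a short combination of the Gumbel-max representation \citep[see][]{papandreou2011}, the factor-two identity for posterior sampling, and the minimax theorem. The hub--cloud geometry and the notion of a penalty range come from \citet{xu2026}. The contributions are the threshold \(2K/(K+1)\) for finite ranges and the separation in Theorem~\ref{thm:separation}.

\subsection{Organization}

Section~\ref{sec:universal} proves Theorem~\ref{thm:universal}, and Section~\ref{sec:price} proves Theorem~\ref{thm:price}. Section~\ref{sec:separation}, which is independent of both, proves Proposition~\ref{prop:random} and Theorem~\ref{thm:separation}. Section~\ref{sec:conclusion} records what remains open. Throughout, \(\tail\) is the standard normal upper tail.

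\section{Proof of the Pointwise Universality Theorem}\label{sec:universal}

We first extract from \(\ben\) a discrete set \(H\subseteq T\) whose points can be identified exactly at noise level \(\sigma\). We then choose a penalty whose decoder identifies each of them at least as reliably. A pathwise comparison extends the guarantee to all means and all tunings in \eqref{eq:margin}.

In this section, \(P_t=N(t,\sigma^2I_n)\) has density \(p_t\), and \(r(t):=\risk_\sigma(t,\ben)^{1/2}\).

\begin{lemma}[A decodable subset]\label{lem:net}
There are a set \(H\subseteq T\), whose distinct points are at distance at least \(\sigma\), and disjoint measurable sets \((D_t)_{t\in H}\) such that
\begin{equation}\label{eq:beta}
P_t(D_t)\ge1-\beta_t,
\qquad
\beta_t:=\min\Bigl\{\frac14,\frac{4r(t)^2}{\sigma^2}\Bigr\}.
\end{equation}
Moreover, every \(x\in\R^n\) has a point \(t\in H\) with
\begin{equation}\label{eq:cover}
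\|x-t\|\le\varrho(x),\qquad r(t)\le\varrho(x)/4.
\end{equation}
\end{lemma}

\begin{proof}
By Fatou's lemma, \(r\) is lower semicontinuous. Since \(T\) is closed, the infimum defining \(\varrho(x)\) is attained. The function \(\varrho\) is finite and \(1\)-Lipschitz, so \(r\) is \(1/8\)-Lipschitz on
\[
T_*:=\{t\in T:\varrho(t)=8r(t)\}.
\]
If \(t_*\) attains the infimum at \(x\), then
\[
\varrho(x)\le\|x-t_*\|+\varrho(t_*)\le\|x-t_*\|+8r(t_*)=\varrho(x),
\]
so \(t_*\in T_*\).

By Zorn's lemma, choose \(H\subseteq T_*\) maximal subject to
\[
\|s-t\|>4\max\{r(s),r(t)\}\qquad\text{for distinct }s,t\in H.
\]
Given \(x\) and \(t_*\) as above, maximality supplies \(t\in H\) with
\[
\|t-t_*\|\le4\max\{r(t),r(t_*)\}\le4r(t_*)+\tfrac12\|t-t_*\|.
\]
Hence \(\|t-t_*\|\le8r(t_*)\) and \(r(t)\le2r(t_*)\). This proves \eqref{eq:cover}.

The sets \(\{y:\|\ben(y)-t\|\le2r(t)\}\), \(t\in H\), are disjoint, and each has \(P_t\)-probability at least \(3/4\) by Markov's inequality. For distinct \(s,t\in H\), Pinsker's inequality therefore gives
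\[
\frac12\le\operatorname{TV}(P_s,P_t)\le\frac{\|s-t\|}{2\sigma}.
\]
Thus \(\|s-t\|\ge\sigma\). It follows that the sets
\[
D_t:=\bigl\{y:\|\ben(y)-t\|<\max\{2r(t),\sigma/2\}\bigr\}
\]
are also disjoint, and Markov's inequality gives \eqref{eq:beta}.
\end{proof}

\begin{lemma}[Least favorable penalty]\label{lem:penalty}
There is a function \(\Omega:H\to\R\) such that the closed convex sets
\[
V_t:=\bigl\{z\in\R^n:2\sigma\langle z,s-t\rangle\le\|s-t\|^2+\Omega(s)-\Omega(t)\ \text{for all }s\in H\bigr\}
\]
satisfy \(\PP(Z\in V_t)\ge1-\beta_t\) for all \(t\in H\), and
\begin{equation}\label{eq:increment}
|\Omega(s)-\Omega(t)|\le\|s-t\|^2\qquad\text{for all }s,t\in H.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that \(H\) is finite. For \(w\in[0,\infty)^H\), define
\[
G(w):=\int\max_{t\in H}w_tp_t(y)\,dy-\sum_{t\in H}w_t(1-\beta_t).
\]
This function is continuous and positively homogeneous. It is nonnegative, because the integral is at least \(\sum_tw_tP_t(D_t)\). Let \(w\) minimize \(G\) on the probability simplex. For \(t\in H\) and \(\eta>0\),
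\[
G(w+\eta\mathbf 1_{\{t\}})\ge(1+\eta)G(w)\ge G(w).
\]
Taking the right derivative at \(\eta=0\), by dominated convergence, yields
\[
P_t\bigl\{w_tp_t=\max_sw_sp_s\bigr\}\ge1-\beta_t.
\]
In particular, \(w_t>0\). For \(\Omega:=-2\sigma^2\log w\), the last display reads \(\PP(Z\in V_t)\ge1-\beta_t\).

Every half-space in the definition of \(V_t\) has Gaussian measure greater than \(1/2\), so it contains the origin. Thus \(\|s-t\|^2+\Omega(s)-\Omega(t)\ge0\). Exchanging \(s\) and \(t\) proves \eqref{eq:increment}.

In general \(H\) is countable. Exhaust it by increasing finite sets \(H_k\) containing a fixed point \(t_0\), and normalize the corresponding penalties by \(\Omega_k(t_0)=0\). By \eqref{eq:increment}, a subsequence converges pointwise to a function \(\Omega\) that again satisfies \eqref{eq:increment}. Along this subsequence, a point that lies in infinitely many of the sets \(V_t^{(k)}\) lies in \(V_t\). Hence \(\PP(Z\in V_t)\ge\limsup_k\PP(Z\in V_t^{(k)})\ge1-\beta_t\).
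\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Extend the function of Lemma~\ref{lem:penalty} by \(+\infty\) on \(T\setminus H\). With \(a:=\tau/\sigma\), condition \eqref{eq:margin} becomes
\[
m=1-a-|\lambda-a|>0.
\]
In particular, \(a\), \(\lambda\), and \(m\) are less than one. By \eqref{eq:increment} and \(\lambda<1\), the criterion in \eqref{eq:decoder} tends to infinity as \(\|t\|\to\infty\). Bounded subsets of \(H\) are finite, so the minimum is attained.

Fix \(x\), and take \(t\in H\) as in \eqref{eq:cover}. Let \(z\) be the point of \(V_t\) nearest to \(Z\), and put \(\zeta:=\|Z-z\|\). Write
\[
s:=\dec_{\lambda\Omega}(x+\tau Z),\qquad h:=s-t,\qquad\Delta:=\Omega(s)-\Omega(t).
\]
Comparing the criterion at \(s\) and at \(t\), and then using \(z\in V_t\), we obtain
\[
\|h\|^2+\lambda\Delta
\le2\langle x-t+\tau Z,h\rangle
\le2\|h\|\bigl(\|x-t\|+\tau\zeta\bigr)+a\bigl(\|h\|^2+\Delta\bigr).
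\]
Since \(|\Delta|\le\|h\|^2\), this gives \(m\|h\|\le2(\|x-t\|+\tau\zeta)\). Therefore
\begin{equation}\label{eq:pathwise}
\|s-x\|\le\frac{3\varrho(x)+2\tau\zeta}{m}.
\end{equation}

The Gaussian isoperimetric inequality \citep{borell1975} states that \(\PP(Z\notin V)\le\tail(v)\) implies \(\PP\{\operatorname{dist}(Z,V)>u\}\le\tail(v+u)\) for \(u\ge0\). Also \(\tail(v+u)\le\tail(v)e^{-u^2/2}\) for \(v,u\ge0\). Hence
\[
\PP(\zeta>u)\le\beta_te^{-u^2/2}.
\]
Together with \eqref{eq:pathwise} and \(\beta_t\le1/4\), this proves \eqref{eq:tail}. Integrating the same bound gives
\[
\tau^2\E\zeta^2\le2\sigma^2\beta_t\le8r(t)^2\le\varrho(x)^2/2.
\]
By Minkowski's inequality, the risk is at most \((3+\sqrt2)^2\varrho(x)^2/m^2\le20\varrho(x)^2/m^2\). Finally, Cauchy--Schwarz gives \(\varrho(x)^2\le65\inf_{t\in T}\{\|x-t\|^2+r(t)^2\}\), which proves \eqref{eq:oracle}.
\end{proof}

\section{Proof of the Exact Price of a Penalty Range}\label{sec:price}

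\begin{proof}[Proof of Theorem~\ref{thm:price}]
For (i), we may assume that the benchmark risk is finite somewhere on \(T\). Apply Theorem~\ref{thm:universal} with \(\sigma=\kappa\) and \(\tau=1\), and use the penalty \(\lambda_0\Omega\), where \(\lambda_0:=2/(\kappa(K+1))\). For \(\lambda\in[1,K]\),
\[
1-\lambda\lambda_0\ge1-K\lambda_0=\varepsilon,
\qquad
1+\lambda\lambda_0-\frac2\kappa\ge1+\lambda_0-\frac2\kappa=\varepsilon.
\]
Thus \eqref{eq:oracle} holds with \(m\ge\varepsilon\) throughout the range.

\paragraph{The extremal configuration.}
For (ii) and (iii), rescale so that the benchmark has noise level \(1\) and the decoder has noise level \(\tau=1/\kappa\). Let \(e_1,\ldots,e_N\) be the standard basis of \(\R^N\), and set
\[
\ell:=\sqrt{2\log N},\qquad S:=\ell+2\sqrt\ell,\qquad T_N:=\{0,Se_1,\ldots,Se_N\}.
\]
The benchmark returns \(Se_i\) if \(y_i\) is the largest coordinate and exceeds \(\ell+\sqrt\ell\). Otherwise it returns \(0\). At each point of \(T_N\), its error probability is at most
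\[
N\tail(\ell+\sqrt\ell)+\tail(\sqrt\ell)\le2e^{-\ell/2}.
\]
Its maximum risk is thus at most \(4S^2e^{-\ell/2}\), which tends to zero.

\paragraph{The lower end of the range forces a large penalty.}
Consider penalties, along any subsequence of values of \(N\), whose decoders at \(\lambda=1\) have bounded maximum risk on \(T_N\). For large \(N\) they are finite everywhere, since a point that is never selected has risk at least \(S^2\). The point \(Se_i\) has a smaller criterion than \(0\) exactly when
\[
y_i>\frac S2+\lambda\omega_i,
\qquad
\omega_i:=\frac{\Omega(Se_i)-\Omega(0)}{2S}.
\]
Let \(i_*\) maximize \(\omega_i\). When the mean is \(0\), we have \(\max_iY_i/S\to\tau\) in probability, and the decoder at \(\lambda=1\) must return \(0\) with probability tending to one. Hence \(S/2+\omega_{i_*}\ge(\tau-o(1))S\). At \(\lambda=K\), the threshold for \(Se_{i_*}\) is therefore
\begin{equation}\label{eq:threshold}
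\frac S2+K\omega_{i_*}
\ge\Bigl(\frac12+K\Bigl(\tau-\frac12\Bigr)-o(1)\Bigr)S
=\Bigl(1-\frac{K+1}{2}\,\varepsilon-o(1)\Bigr)S.
\end{equation}

\paragraph{The upper end of the range loses a cloud point.}
If \(\varepsilon<0\), the threshold \eqref{eq:threshold} eventually exceeds \(S\). At the mean \(Se_{i_*}\), the decoder with \(\lambda=K\) then errs with probability at least \(1/2\), so its risk is at least \(S^2/2\). No subsequence can keep the maximum risk bounded at both ends of the range. This proves (ii).

For (iii), suppose that \(C^{\rm or}(K,\kappa)<C<\infty\), and choose penalties on \(T_N\) that satisfy the oracle inequality with constant \(C\). Their maximum risks on \(T_N\) tend to zero, so \eqref{eq:threshold} applies. Fix \(\eta\) with \((K+1)\varepsilon/2<\eta<1/2\), and take the mean \(x=(1-\eta)Se_{i_*}\). For large \(N\), the decoder with \(\lambda=K\) rejects \(Se_{i_*}\) with probability at least \(1/2\). Every other point of \(T_N\) is at distance at least \(S/2\) from \(x\). Thus
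\[
\frac{S^2}{8}\le C\bigl(\eta^2S^2+o(1)\bigr).
\]
Letting \(N\to\infty\) and then \(\eta\downarrow(K+1)\varepsilon/2\) proves (iii).
\end{proof}

\section{Proof of the Same-Noise Separation}\label{sec:separation}

The noise level is now one, and \(p_h\) denotes the density of \(N(h,I)\) in the relevant dimension. The decoder \(\dec_\Omega\) maximizes \(w_tp_t(y)\), where \(w_t=e^{-\Omega(t)/2}\ge0\). We first treat random weights.

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Projecting \(\ben\) onto the convex hull of \(T\), we may assume that its risk vector \(R\in\R^T\) is finite. The risk vector of the decoder is continuous in \(w\) on the probability simplex, because ties have probability zero. The convex hull \(\mathcal S\) of these risk vectors is therefore compact.

Fix a prior \(\pi\) on \(T\), and set \(w_t=\pi_t/\xi_t\), with independent standard exponential variables \(\xi_t\). For each \(y\), the decoder selects \(t\) with probability proportional to \(\pi_tp_t(y)\). Its output is a posterior sample, so its expected Bayes risk is twice the minimum Bayes risk. Hence
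\[
\min_{v\in\mathcal S}\sum_{t\in T}\pi_t(v_t-2R_t)\le0
\qquad\text{for every }\pi.
\]
The minimax theorem gives \(v\in\mathcal S\) with \(v\le2R\) coordinatewise. This \(v\) is the risk vector of a finite mixture of decoders.

For sharpness, take \(T=\{-\eta,\eta\}\subset\R\) and \(\ben\equiv0\), whose risk is \(\eta^2\). Every randomized rule with values in \(T\) has average risk at least \(4\eta^2\tail(\eta)\). The ratio tends to \(2\) as \(\eta\downarrow0\).
\end{proof}

We prove Theorem~\ref{thm:separation} by contradiction. For the rest of the section, assume that some \(C\in(0,\infty)\) has the following property:
\begin{equation}\label{eq:hyp}
\begin{gathered}
\text{for every finite }T\text{ and every }T\text{-valued estimator }\ben,\text{ some penalty satisfies}\\
\risk_1(\theta,\dec_\Omega)\le C\,\risk_1(\theta,\ben)\quad\text{for all }\theta\in T.
\end{gathered}
\end{equation}
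A first limit turns \eqref{eq:hyp} into a system of integral inequalities, and a second turns those into a finite combinatorial system. We then exhibit an instance of that system with no solution.

\subsection{From decoders to integral inequalities}

We use two facts about Gaussian tails. For \(u\ge1\) and \(z\in\R\),
\begin{equation}\label{eq:mills}
\frac{\tail(u-z/(2u))}{\tail(u)}\le e^{|z|},
\qquad
\frac{\tail(u-z/(2u))}{\tail(u)}\longrightarrow e^{z/2}\quad(u\to\infty),
\end{equation}
and the convergence is locally uniform in \(z\). Both follow by integrating the hazard rate \(-(\log\tail)'(s)\), which is increasing and lies between \(s\) and \(s+1/s\) for \(s>0\).

\begin{lemma}[Hub--cloud limit]\label{lem:integral}
Assume \eqref{eq:hyp}. Let \((h_j)_{j\in J}\) and \((b_\alpha)_{\alpha\in\mathcal L}\) be nonempty finite families in \(\R^d\), let \(\pi_j>0\) and \(n_\alpha>0\), and put \(\psi:=\sum_j\pi_jp_{h_j}\). There is \(w\in[0,1]^J\) with \(\max_jw_j=1\) such that \(\phi:=\max_jw_jp_{h_j}\) satisfies, for every \(j\in J\),
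\begin{equation}\label{eq:integral}
\sum_{\alpha}n_\alpha\,
\frac{\int\sqrt{p_{b_\alpha}\phi}}{\int\sqrt{p_{b_\alpha}\psi}}
\int p_{h_j}\sqrt{\frac{p_{b_\alpha}}{\phi}}
\ \le\
C^2\sum_\alpha n_\alpha\int p_{h_j}\sqrt{\frac{p_{b_\alpha}}{\psi}}.
\end{equation}
\end{lemma}

\begin{proof}
All data in the statement are fixed, and asymptotic notation refers to a new parameter \(S\to\infty\). Set
\[
q:=\tail(S/2),\qquad N_\alpha:=\lceil n_\alpha S^{-3/2}/q\rceil,
\qquad\text{so that}\qquad N_\alpha q\sim n_\alpha S^{-3/2}.
\]
Adjoin to \(\R^d\) orthonormal vectors \(e_{\alpha,i}\), for \(\alpha\in\mathcal L\) and \(1\le i\le N_\alpha\). Let \(T_S\) consist of the hub points \((h_j,0)\) and the cloud points \((b_\alpha,Se_{\alpha,i})\). Squared distances within the hub are \(O(1)\). Squared distances from a cloud point to any other point are at least \(S^2\); they equal \(S^2+O(1)\) to a hub point and \(2S^2+O(1)\) to another cloud point.

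Write the observation as \((X,U)\) with \(X\in\R^d\), and put \(\Lambda_{\alpha,i}:=SU_{\alpha,i}-S^2/2\). Up to a common factor, the likelihoods of the hub and cloud points are
\[
p_{h_j}(X)\qquad\text{and}\qquad p_{b_\alpha}(X)e^{\Lambda_{\alpha,i}}.
\]
The variables \(\Lambda_{\alpha,i}\) are independent of each other and of \(X\). The law of \(\Lambda_{\alpha,i}\) is \(N(S^2/2,S^2)\) if \((\alpha,i)\) is the true point, and \(N(-S^2/2,S^2)\) otherwise.

\paragraph{The benchmark.}
Let \(\ben\) return the cloud point with the largest value of \(p_{b_\alpha}(X)e^{\Lambda_{\alpha,i}}\) if that value exceeds \(\psi(X)\), and a fixed hub point otherwise. The functions \(z_\alpha:=\log(p_{b_\alpha}/\psi)\) grow at most linearly, so \eqref{eq:mills} permits dominated convergence. At the hub point \(j\), a union bound shows that the risk is at most
\begin{equation}\label{eq:hub-upper}
O(1)+(S^2+O(1))\sum_\alpha N_\alpha\,\E\,\tail\Bigl(\frac S2-\frac{z_\alpha(X)}{S}\Bigr)
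\ \sim\ S^{1/2}\sum_\alpha n_\alpha\int p_{h_j}\sqrt{\frac{p_{b_\alpha}}{\psi}}.
\end{equation}

At the cloud point \((\alpha,i)\), the probability of returning a hub point is at most
\[
\E\,\tail\Bigl(\frac S2+\frac{z_\alpha(X)}{S}\Bigr)\ \sim\ q\int\sqrt{p_{b_\alpha}\psi}.
\]
The probability of returning another cloud point is at most
\[
\sum_{\alpha'}N_{\alpha'}\,\E\,\tail\Bigl(\frac{S}{\sqrt2}-\frac{z_{\alpha'}(X)-z_\alpha(X)}{\sqrt2\,S}\Bigr)
=O\Bigl(S^{-3/2}q^{-1}\tail(S/\sqrt2)\Bigr)=o(q),
\]
where we used \(\tail(S/\sqrt2)\asymp Sq^2\). The risk at this cloud point is therefore at most
\begin{equation}\label{eq:cloud-upper}
(1+o(1))\,S^2q\int\sqrt{p_{b_\alpha}\psi}.
\end{equation}

\paragraph{Every cloud weight must be large.}
Apply \eqref{eq:hyp} to \(T_S\) and \(\ben\). Let \(w_j^S\) and \(u_{\alpha,i}^S\) be the weights of the hub and cloud points. By \eqref{eq:hub-upper}, the decoder has risk \(o(S^2)\) on the hub, so some hub weight is positive for large \(S\). Normalize all weights by \(\max_jw_j^S=1\), and pass to a subsequence along which \(w^S\to w\). Then \(\phi_S:=\max_jw_j^Sp_{h_j}\) converges pointwise to \(\phi>0\).

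Fix \(\alpha\) and \(u>0\), and suppose that \(\min_iu_{\alpha,i}^S\le u\) along a further subsequence. When the minimizing cloud point is the truth, the decoder errs on the event \(\{u\,p_{b_\alpha}(X)e^{\Lambda_{\alpha,i}}<\phi_S(X)\}\). By \eqref{eq:mills} and Fatou's lemma, its risk there is at least
\[
S^2\,\E\,\tail\Bigl(\frac S2-\frac1S\log\frac{\phi_S(X)}{u\,p_{b_\alpha}(X)}\Bigr)
\ge(1-o(1))\,\frac{S^2q}{\sqrt u}\int\sqrt{p_{b_\alpha}\phi}.
\]
This is at most \(C\) times \eqref{eq:cloud-upper}. Consequently
\begin{equation}\label{eq:cloud-weight}
\liminf_{S\to\infty}\ \min_iu_{\alpha,i}^S
\ \ge\ u_\alpha^*:=\Biggl(\frac1C\,\frac{\int\sqrt{p_{b_\alpha}\phi}}{\int\sqrt{p_{b_\alpha}\psi}}\Biggr)^2>0.
\end{equation}

\paragraph{Large cloud weights create errors on the hub.}
Fix numbers \(0<u_\alpha<u_\alpha^*\), and let the hub point \(j\) be the truth. By \eqref{eq:cloud-weight}, for large \(S\) the decoder returns a cloud point whenever one of the events
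\[
\bigl\{u_\alpha p_{b_\alpha}(X)e^{\Lambda_{\alpha,i}}>\phi_S(X)\bigr\}
\]
occurs. Given \(X=x\), these events are independent, and the sum of their probabilities is
\[
\Sigma_S(x)\sim S^{-3/2}\sum_\alpha n_\alpha\sqrt{\frac{u_\alpha p_{b_\alpha}(x)}{\phi(x)}}.
\]
Their union has conditional probability at least \(1-e^{-\Sigma_S(x)}\sim\Sigma_S(x)\). By Fatou's lemma, the risk at \(j\) is at least
\[
(1-o(1))\,S^{1/2}\sum_\alpha n_\alpha\sqrt{u_\alpha}\int p_{h_j}\sqrt{\frac{p_{b_\alpha}}{\phi}}.
\]
This is at most \(C\) times \eqref{eq:hub-upper}. Letting \(u_\alpha\uparrow u_\alpha^*\) proves \eqref{eq:integral}.
\end{proof}

\subsection{From integral inequalities to a finite system}

A \emph{linked system} consists of a finite set \(J=J_+\sqcup J_-\) with masses \(\pi_j>0\), and a nonempty finite set \(\mathcal L\) of links. Each link \(\alpha\) has a strength \(n_\alpha>0\) and two nonempty ends \(A_\alpha^+\subseteq J_+\) and \(A_\alpha^-\subseteq J_-\). Write \(\pi(A):=\sum_{j\in A}\pi_j\). For a sign \(s\in\{+,-\}\), a point \(j\in J_s\), and weights \(w\in[0,\infty)^J\), set
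\[
P(j,\alpha):=\frac{\mathbf 1\{j\in A_\alpha^s\}}{\pi(A_\alpha^s)},
\qquad
\mu(A):=\frac{\max_{k\in A}w_k}{\pi(A)}.
\]
We use the conventions \(0/0=0\) and \(x/0=+\infty\) for \(x>0\).

\begin{lemma}[Embedding of linked systems]\label{lem:finite}
Assume \eqref{eq:hyp}. Every linked system admits \(w\in[0,1]^J\) with \(\max_jw_j=1\) such that, for both signs \(s\) and every \(j\in J_s\),
\begin{equation}\label{eq:finite}
\sum_{\alpha:\,j\in A_\alpha^s}n_\alpha P(j,\alpha)\sqrt{\frac{\mu(A_\alpha^{-s})}{\mu(A_\alpha^s)}}
\ \le\
2C^2\sum_{\alpha:\,j\in A_\alpha^s}n_\alpha P(j,\alpha).
\end{equation}
\end{lemma}

If the maximum in the definition of \(\mu\) were a sum, then \(w\propto\pi\) would make every ratio in \eqref{eq:finite} equal to one.

\begin{proof}
Take orthonormal vectors \(f\) and \((v_\alpha)_{\alpha\in\mathcal L}\) spanning \(\R^d\), and let \(B\to\infty\). Identify the signs with \(\pm1\). For \(j\in J_s\), define
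\[
P_B(j,\alpha):=P(j,\alpha)+\frac1B,
\qquad
g_j:=\frac1B\sum_\alpha\bigl(\log P_B(j,\alpha)\bigr)v_\alpha,
\]
and set
\[
h_j:=2sBf+g_j,\qquad b_\alpha:=2Bv_\alpha.
\]
Note that \(\|g_j\|\to0\). For each \(B\), Lemma~\ref{lem:integral} supplies weights \(w^B\) and functions \(\phi,\psi\) satisfying \eqref{eq:integral}. Pass to a subsequence along which \(w^B\to w\). We evaluate each integral near the midpoint between a cloud offset and one of the two groups of hub points.

Fix a link \(\alpha\) and a sign \(s\). Write \(\bar p_s:=p_{2sBf}\) and \(c:=sBf+Bv_\alpha\). Completing the square gives
\begin{equation}\label{eq:midpoint}
\sqrt{p_{b_\alpha}\bar p_s}=e^{-B^2}p_c.
\end{equation}
For \(z\in\R^d\), direct calculation gives
\begin{equation}\label{eq:ratio}
\frac{p_{h_j}}{\bar p_s}(c+z)
=P_B(j,\alpha)\,e^{\langle g_j,z\rangle-\|g_j\|^2/2}\times
\begin{cases}
1,&j\in J_s,\\
e^{-4B^2-4sB\langle f,z\rangle},&j\in J_{-s}.
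\end{cases}
\end{equation}
For fixed \(z\), this tends to \(P(j,\alpha)\) if \(j\in J_s\), and to zero otherwise. Therefore
\[
\frac{\phi}{\bar p_s}(c+z)\to\mu(A_\alpha^s),
\qquad
\frac{\psi}{\bar p_s}(c+z)\to\sum_{j\in J_s}\pi_jP(j,\alpha)=1.
\]

By \eqref{eq:midpoint} and Fatou's lemma, for either sign \(s\) and every \(j\in A_\alpha^s\),
\begin{equation}\label{eq:liminfs}
\liminf e^{B^2}\!\int\sqrt{p_{b_\alpha}\phi}\ge\sqrt{\mu(A_\alpha^s)},
\qquad
\liminf e^{B^2}\!\int p_{h_j}\sqrt{\frac{p_{b_\alpha}}{\phi}}\ge\frac{P(j,\alpha)}{\sqrt{\mu(A_\alpha^s)}}.
\end{equation}

Next let \(\psi_s:=\sum_{j\in J_s}\pi_jp_{h_j}\). By \eqref{eq:midpoint}, Jensen's inequality, and \eqref{eq:ratio},
\[
e^{B^2}\!\int\sqrt{p_{b_\alpha}\psi_s}
=\E\sqrt{\frac{\psi_s}{\bar p_s}(c+Z)}
\le\Bigl(\sum_{j\in J_s}\pi_jP_B(j,\alpha)\Bigr)^{1/2}\to1.
\]
Since \(\sqrt\psi\le\sqrt{\psi_+}+\sqrt{\psi_-}\), we conclude that
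\begin{equation}\label{eq:limsup}
\limsup e^{B^2}\!\int\sqrt{p_{b_\alpha}\psi}\le2.
\end{equation}

Finally, for every \(j\in J_s\),
\begin{equation}\label{eq:limit}
e^{B^2}\!\int p_{h_j}\sqrt{\frac{p_{b_\alpha}}{\psi}}
=\E\Bigl[\frac{p_{h_j}}{\bar p_s}\sqrt{\frac{\bar p_s}{\psi}}\,(c+Z)\Bigr]\to P(j,\alpha).
\end{equation}
To justify this limit, fix \(k\in A_\alpha^s\). The bound \(\psi\ge\pi_kp_{h_k}\) and \eqref{eq:ratio} show that the integrand is at most a constant times \(e^{2\|Z\|}\), uniformly for large \(B\).

Now fix \(j\in J_s\), multiply \eqref{eq:integral} by \(e^{B^2}\), and discard on the left the links with \(j\notin A_\alpha^s\). Apply the first bound of \eqref{eq:liminfs} with the sign \(-s\), the second with the sign \(s\), and then \eqref{eq:limsup} and \eqref{eq:limit}. The result is \eqref{eq:finite}.
\end{proof}

\subsection{A linked system with no solution}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
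Assume \eqref{eq:hyp}, and fix an integer \(L\ge1\). For \(0\le k\le5\), let \(J_k:=\{0,1\}^{kL}\), with masses \(\pi_j=2^{-kL}\). Thus \(J_0\) is a single root, and \(M:=|J_5|=2^{5L}\). Let \(J_+\) be the union of the even levels and \(J_-\) the union of the odd levels. We use two kinds of links.

\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
\item \emph{Forward links.} Let \(o\in J_{k-1}\), where \(1\le k\le5\). Its children are the \(2^L\) strings in \(J_k\) that extend it. For each \(0\le i\le L\), partition the children into blocks of size \(2^i\) by fixing all but the last \(i\) bits. Link each block \(A\) to \(\{o\}\), with strength \(\pi(A)/(L+1)\).
\item \emph{Return links.} For each \(0\le i\le5L\), link every subset of \(J_5\) of size \(2^i\) to the root, with strength \(\bigl[(5L+1)\binom{M}{2^i}\bigr]^{-1}\).
\end{enumerate}

Every link joins levels of opposite parity. For a fixed point \(j\), the coefficients \(n_\alpha P(j,\alpha)\) sum to one over the forward links in which \(j\) is a child, if there are any. The same holds for the forward links in which \(j\) is the parent, and for the return links that contain \(j\). Every point takes part in exactly two of these three families. The right-hand side of \eqref{eq:finite} is therefore always
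\[
D:=4C^2.
\]
Let \(w\) be given by Lemma~\ref{lem:finite}. Put \(x_j:=w_j/\pi_j\), and let \(W_k\) be the average of \(x\) over \(J_k\). For \(A\subseteq J_k\), we have \(\mu(A)=\max_{j\in A}x_j/|A|\).

\paragraph{Each forward step gains a factor of order \(L\).}
Fix \(o\in J_{k-1}\) with \(x_o>0\), and put \(\eta:=x_o/(4D^2)\). For each child \(j\) of \(o\), inequality \eqref{eq:finite} gives
\[
\frac1{L+1}\sum_{A\ni j}\sqrt{\frac{x_o}{\mu(A)}}\le D,
\]
where the sum runs over the \(L+1\) blocks containing \(j\). Call a block \(A\) good if \(\mu(A)\ge\eta\). By Markov's inequality, at least half of the blocks containing \(j\) are good. Summing over the children,
\[
\sum_{A\text{ good}}|A|\ge\frac{L+1}{2}\,2^L.
\]
Assign each good block to a point at which \(x\) attains its maximum on that block. The sizes of the blocks assigned to \(j\) are distinct powers of two, each at most \(x_j/\eta\). They sum to at most \(2x_j/\eta\). Hence
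\[
2^{-L}\sum_{j\text{ child of }o}x_j\ge\frac{(L+1)\eta}{4}=\frac{L+1}{16D^2}\,x_o.
\]
The inequality between the two ends is trivial when \(x_o=0\). Averaging over \(o\) yields
\begin{equation}\label{eq:forward}
W_k\ge\frac{L+1}{16D^2}\,W_{k-1},\qquad1\le k\le5.
\end{equation}

\paragraph{The return step loses at most a factor of order \(L^3\).}
Let \(x_{(1)}\ge\cdots\ge x_{(M)}\) be the values of \(x\) on \(J_5\). Since \(MW_5\le\sum_{i=0}^{5L}2^ix_{(2^i)}\), some \(i\) satisfies
\[
\frac{2^ix_{(2^i)}}{M}\ge\frac{W_5}{5L+1}.
\]
A uniformly random subset \(A\subseteq J_5\) of size \(M/2^i\) misses the first \(2^i\) points in this ordering with probability at most \((1-2^i/M)^{M/2^i}\le1/e\). At least half of the subsets of this size therefore have \(\mu(A)\ge W_5/(5L+1)\). Keeping only their links in \eqref{eq:finite} at the root, we obtain
\[
\frac{1}{2(5L+1)}\sqrt{\frac{W_5}{(5L+1)W_0}}\le D.
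\]
Equivalently,
\begin{equation}\label{eq:return}
W_0\ge\frac{W_5}{4D^2(5L+1)^3}.
\end{equation}

\paragraph{Closing the cycle.}
Some \(W_k\) is positive, so all of them are positive by \eqref{eq:forward} and \eqref{eq:return}. Multiplying the six inequalities gives
\[
(L+1)^5\le4\cdot16^5\,D^{12}\,(5L+1)^3.
\]
Since \(D=4C^2\) does not depend on \(L\), this fails for large \(L\). Thus \eqref{eq:hyp} holds for no finite \(C\), which proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A penalty range can stand in for an arbitrary estimator on an arbitrary closed parameter set, and its worst-case price is explicit. A range of ratio \(K\) requires the noise to be reduced by the factor \(2K/(K+1)\), and the hub--cloud geometry is extremal. With no reduction of the noise, random penalties are universal within the factor \(2\), while deterministic penalties are not universal within any factor.

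Two finer questions remain open. First, for \(K>1\) we decided the equality case \(\kappa=\kappa_K\) for the oracle constant \(C^{\rm or}\), but not for the well-specified constant \(C\). Second, the separating example has cloud points at which the benchmark risk is exponentially small. We do not know whether a deterministic penalty can always match the \emph{minimax} risk at the same noise level, or match every risk function up to an additional term of order \(\tau^2\). The penalties of Theorem~\ref{thm:universal} are also obtained by an existence argument, and we make no claim about computing them efficiently.

\begin{thebibliography}{99}

\bibitem[Barron et~al.(1999)]{bbm1999}
A.~Barron, L.~Birg\'e, and P.~Massart.
Risk bounds for model selection via penalization.
\emph{Probab. Theory Related Fields}, 113:301--413, 1999.

\bibitem[Barron and Cover(1991)]{barroncover1991}
A.~R. Barron and T.~M. Cover.
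Minimum complexity density estimation.
\emph{IEEE Trans. Inform. Theory}, 37:1034--1054, 1991.

\bibitem[Birg\'e(1983)]{birge1983}
L.~Birg\'e.
Approximation dans les espaces m\'etriques et th\'eorie de l'estimation.
\emph{Z. Wahrsch. Verw. Gebiete}, 65:181--237, 1983.

\bibitem[Birg\'e and Massart(2001)]{birgemassart2001}
L.~Birg\'e and P.~Massart.
Gaussian model selection.
\emph{J. Eur. Math. Soc.}, 3:203--268, 2001.

\bibitem[Birg\'e and Massart(2007)]{birgemassart2007}
L.~Birg\'e and P.~Massart.
Minimal penalties for Gaussian model selection.
\emph{Probab. Theory Related Fields}, 138:33--73, 2007.

\bibitem[Borell(1975)]{borell1975}
C.~Borell.
The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.}, 30:207--216, 1975.

\bibitem[Chatterjee(2014)]{chatterjee2014}
S.~Chatterjee.
A new perspective on least squares under convex constraint.
\emph{Ann. Statist.}, 42:2340--2381, 2014.

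\bibitem[Chen et~al.(2017)]{cgz2017}
X.~Chen, A.~Guntuboyina, and Y.~Zhang.
A note on the approximate admissibility of regularized estimators in the Gaussian sequence model.
arXiv:1703.00542, 2017.

\bibitem[Gribonval(2011)]{gribonval2011}
R.~Gribonval.
Should penalized least squares regression be interpreted as maximum a posteriori estimation?
\emph{IEEE Trans. Signal Process.}, 59:2405--2410, 2011.

\bibitem[Le~Cam(1973)]{lecam1973}
L.~Le~Cam.
Convergence of estimates under dimensionality restrictions.
\emph{Ann. Statist.}, 1:38--53, 1973.

\bibitem[Liu(2026)]{liu2026}
K.~Liu.
Can one regularizer reproduce posterior means at two noise levels?
arXiv:2609.13926, 2026.

\bibitem[Neykov(2023)]{neykov2023}
M.~Neykov.
On the minimax rate of the Gaussian sequence model under bounded convex constraints.
\emph{IEEE Trans. Inform. Theory}, 69, 2023. arXiv:2201.07329.

\bibitem[Papandreou and Yuille(2011)]{papandreou2011}
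G.~Papandreou and A.~L. Yuille.
Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models.
In \emph{International Conference on Computer Vision}, 2011.

\bibitem[Wald(1950)]{wald1950}
A.~Wald.
\emph{Statistical Decision Functions}.
Wiley, 1950.

\bibitem[Xu(2026)]{xu2026}
Y.~Xu.
Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation.
arXiv:2606.07931, 2026.

\bibitem[Zadik(2026)]{zadik2026}
I.~Zadik.
A Bayesian proof and interpretation of Talagrand's majorizing measure theorem.
arXiv:2605.30321, 2026.

\end{thebibliography}

\end{document}
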